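# BISECT: A Short Proof of Space-Efficient Viterbi Decoding on Acyclic HMMs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to recover a Viterbi path without storing its table? Ciaperoni, Gionis, Katsamanis and Karras showed that an acyclic Hidden Markov Model (HMM) with $K$ states can be decoded on $T$ observations in $O(K)$ working space and $O(K^2T)$ time. Their algorithm, SIEVE, recurses around median pairs of states.

We prove this result by binary search. In topological order the Viterbi path is a sorted sequence, so it suffices to locate its fewer than $K$ changes of state. The proof needs no medians, reachability counts, backward passes or recursive subproblems. It allows self-loops, preserves ties, and improves the time bound for an acyclic graph with edge set $E$ from $O(|E|T\log K)$ to $O((K+|E|)T)$. Its one lemma also yields the correctness of SIEVE and, on arbitrary graphs, $O(K)$ space with $O(K^2T\log T)$ time. All bounds assume read-only input, streamed output and exact unit-cost arithmetic.

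**CCS CONCEPTS:** Theory of computation → Algorithm design techniques.

**KEYWORDS:** Viterbi decoding, working memory, binary search

## 1 INTRODUCTION

The Viterbi algorithm [10] computes a most probable sequence of hidden states for a given sequence of observations. It stores one back-pointer for each state and each observation. In tasks such as aligning a long recording to its transcript, this table dominates the memory cost [8].

Ciaperoni et al. [2] proved that on acyclic HMMs the table can be dropped at no asymptotic cost in time. Their argument divides the *state space* evenly. It shows that median states exist, counts the predecessors and successors of every state, tracks a median pair along each candidate path, and searches the graph to build two subproblems.

In this paper, we show that no even division of the states is needed. On an acyclic HMM, the path is sorted once the states are numbered topologically. We look for its changes by halving intervals of time, in the manner of Hirschberg [5], and we forget every interval whose two ends hold the same state. Each state then belongs to at most two of the remaining intervals. This one fact bounds both the space and the time.

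The whole proof consists of Lemma 1 and Theorem 1. Sections 3.2 and 3.3 use the same lemma to treat graphs with cycles and SIEVE itself.

## 2 BACKGROUND AND RELATED WORK

An HMM has a set $S$ of $K$ states, initial probabilities $\pi_s$, transition probabilities $A_{rs}$, and emission probabilities $B_{sy}$. Its graph $G=(S,E)$ has an edge $(r,s)$ whenever $A_{rs}>0$. We call the HMM *acyclic* if $G$ has no directed cycles other than self-loops. This includes the simple DAGs of [2] and the left-to-right models used in speech processing.

### 2.1 HMM-based inference

**Problem 1 (decoding).** *Given an HMM and observations $y_1,\dots,y_T$, with $T\ge2$, find states $q_1,\dots,q_T$ that maximize*

$$\pi_{q_1}B_{q_1y_1}\prod_{t=2}^{T}A_{q_{t-1}q_t}B_{q_ty_t}.$$

We assume that the maximum is positive. Otherwise every sequence is optimal, and the first pass of our algorithm detects this.

### 2.2 The Viterbi Algorithm

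Set $\delta_1(s)=\pi_sB_{sy_1}$ and, for $t>1$,

$$\delta_t(s)=B_{sy_t}\max_r\,\delta_{t-1}(r)A_{rs},\qquad \psi_t(s)=\arg\max_r\,\delta_{t-1}(r)A_{rs}.\tag{1}$$

Ties are broken by a fixed priority order on the states. The *Viterbi path* $x_1,\dots,x_T$ is defined by $x_T=\arg\max_s\delta_T(s)$ and $x_{t-1}=\psi_t(x_t)$.

By induction, $\delta_t(s)$ is the largest probability of a length-$t$ prefix ending in $s$, so this path solves Problem 1. Its probability is positive. Hence every $\delta_t(x_t)$ is positive, and every $(x_{t-1},x_t)$ is an edge of $G$.

**Cost model.** Space means working memory, measured in words. A word holds a state, a time index or a score. Arithmetic is exact and takes unit time. The input is read-only with random access, and the output is a write-only stream.

Let $d(s)$ be one plus the number of candidates $r$ scanned for state $s$ in (1), and let $M=\sum_s d(s)$. Then $M=K^2+K$ if $A$ is given as a matrix, and $M=K+|E|$ if it is given by in-neighbour lists. The standard algorithm takes $O(MT)$ time and $O(KT)$ space.

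### 2.3 Space-efficient variants

Checkpointing [9] lowers the space to $O(K\sqrt T)$. SIEVE [2] lowers it to $O(K)$, with time $O(K^2T)$ on acyclic graphs, or $O(|E|T\log K)$ when edges are listed. Its variant SIEVE-Middlepath splits at the middle observation and is shown to take $O(K^2T\log T)$ time on any graph. SIEVE was later combined with beam search [3].

Splitting at the middle position, and summing the resulting geometric series, is due to Hirschberg [5]. The closest work to ours is that of Allauzen and Mohri [1]. They use his method to align a string $z$ to an acyclic automaton $\mathcal A$ under edit distance, in $O(|z||\mathcal A|)$ time and $O(|z|+|\mathcal A|)$ space. Sorenson et al. [8] apply the method to forced alignment, and Nye [6] to dynamic programs of bounded width.

The subroutine that we call a probe is also known. Carrying a midpoint through a forward pass appears in string alignment [7] and in SIEVE. FLASH Viterbi [4] restarts such passes from a single known state and schedules them level by level, in $O(K^2T\log T)$ sequential time. Lemma 1 is a version of its restart argument that also covers deleted states and ties.

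| Symbol | Meaning |
|---|---|
| $K;\ T$ | Number of states; of observations |
| $x_t$ | State of the Viterbi path at time $t$ |
| $\delta_t;\ \psi_t$ | Scores; back-pointers |
| $d(s);\ M$ | Cost of one step of (1) for state $s$; for all states |
| $h$ | $\lceil\log_2T\rceil$ |

**Table 1: Notations.**

## 3 THE BISECT ALGORITHM

We begin with a way to read one entry of the Viterbi path, on any graph. A *restricted run* on a set $U\subseteq S$ starts at a time $a$ from a nonnegative vector $\delta'_a$ supported on $U$. It applies (1), with the same priority order, while holding all scores outside $U$ at zero. We write $\delta'_t$ and $\psi'_t$ for its scores and back-pointers.

**Lemma 1.** *Suppose that $U$ contains $x_a,\dots,x_b$, and that for some $c>0$ we have $\delta'_a\le c\,\delta_a$, with equality at $x_a$. Then $\psi'_t(x_t)=x_{t-1}$ for all $a<t\le b$.*

*Proof.* We show by induction that $\delta'_t\le c\,\delta_t$, with equality at $x_t$. The inequality passes from $t-1$ to $t$ because (1) is monotone and homogeneous, and zeroing a score only lowers it.

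In the maximization for $x_t$, the term of the original winner $x_{t-1}$ is exactly $c$ times its original value. Every other term is at most $c$ times its original value. So $x_{t-1}$ is still a maximizer, no new maximizer appears, and the priority order selects $x_{t-1}$ again. This also gives $\delta'_t(x_t)=c\,\delta_t(x_t)$. □

**Probes.** Suppose that we know $x_a$, $x_b$ and a set $U\supseteq\{x_a,\dots,x_b\}$, and that we want $x_m$ for some $a<m<b$. Make a restricted run from time $a$ to time $b$, starting with score $1$ at $x_a$ and $0$ elsewhere. At time $m$, label each state of $U$ with its own name. At each later time, let each state of positive score copy the label of its back-pointer.

By Lemma 1 with $c=1/\delta_a(x_a)$, the label of $x_b$ at time $b$ is $x_m$. We call this a *probe*. It keeps two rows of scores and labels, and it updates only states of $U$. Our sets $U$ are intervals of integers, so a probe takes

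$$O(K)\ \text{space}\qquad\text{and}\qquad O\Big((b-a)\sum_{s\in U}d(s)\Big)\ \text{time}.\tag{2}$$

Likewise, one unrestricted pass of (1), with labels assigned at time $1$, finds both $x_T$ and $x_1$ in $O(K)$ space and $O(MT)$ time.

### 3.1 Acyclic Case

Number the states $1,\dots,K$ in topological order, ignoring self-loops and leaving the priority order for ties unchanged. A depth-first search over in-neighbours finds such a numbering in $O(M)$ time and $O(K)$ space. Since the Viterbi path follows edges,

$$x_1\le x_2\le\dots\le x_T.\tag{3}$$

**Definition 1 (Segment).** *A* segment *is a pair of times $(a,b)$ with $a<b$, stored together with $x_a$ and $x_b$. Its* length *is $b-a$, and its* range *is the interval of states $[x_a,x_b]$. It is* active *if $x_a<x_b$.*

**Algorithm 1** BISECT

```
1: number the states topologically; find x_1 and x_T
2: L ← the list holding (1,T) if it is active, else the empty list
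3: repeat h times                                      ▷ one round
4:     for each (a,b) in L at the start of the round, with b − a ≥ 2
5:         m ← ⌊(a+b)/2⌋
6:         find x_m by a probe with U = [x_a, x_b]
7:         replace (a,b) by those of (a,m), (m,b) that are active
8: print the path from x_1, changing to x_b at time b for each (a,b) in L
```

For example, let the path be $1,1,1,1,1,2,2,4,4$. The list starts as $(1,9)$. It becomes $(5,9)$, then $(5,7),(7,9)$, and then $(5,6),(7,8)$, which are the two changes of state.

**Theorem 1.** *On an acyclic HMM, with or without self-loops, BISECT prints the Viterbi path in $O(K)$ space and $O(MT)$ time. The time is thus $O(K^2T)$ for a transition matrix and $O((K+|E|)T)$ for in-neighbour lists.*

*Proof.* By (3), the range of a segment $(a,b)$ contains $x_a,\dots,x_b$. So every probe is correct, and the path is constant on every discarded segment. Thus $L$ is always a time-ordered list of active segments that overlap only at their ends and cover all changes of state. After $j$ rounds, every length is at most $2^{h-j}$. After $h$ rounds, $L$ therefore consists of exactly the pairs $(t-1,t)$ with $x_{t-1}\ne x_t$, and Line 8 prints the path.

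If $(a,b)$ comes before $(a',b')$ in $L$, then (3) gives

$$x_a<x_b\le x_{a'}<x_{b'}.$$

Hence *$L$ has fewer than $K$ segments, and each state lies in at most two of their ranges*. The first fact bounds the space by $O(K)$. By the second fact and (2), round $j+1$ takes $O(M\,2^{h-j})$ time, including the upkeep of $L$. Since $2^h<2T$, these costs sum to $O(MT)$. Lines 1 and 8 also take $O(MT)$ time. □

### 3.2 General Case

With cycles, (3) can fail. Probes remain correct, however, and they give the guarantee of SIEVE-Middlepath.

**Theorem 2.** *On any HMM, the Viterbi path can be printed in $O(K)$ space and $O(MT\log T)$ time.*

*Proof.* Find $x_1$ and $x_T$, print $x_1$, and process $(1,T)$ as follows. If a segment $(a,b)$ has length $1$, print $x_b$. Otherwise, probe its midpoint $m$ with $U=S$, process $(a,m)$, and then process $(m,b)$. This prints the path in order. Probes occur at no more than $h$ depths, and the lengths at each depth sum to less than $T$. By (2), the probes take $O(MTh)$ time.

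All probes share one workspace. A stack frame needs only its two end states and a bit telling which half is being processed. The times $a,b$ can be recomputed from these bits in $O(h)$ steps, which adds $O(Th)$ time overall. The stack thus occupies $O(h\log 2K)$ bits. A word holds a time index and so has $\Omega(h)$ bits. Hence the stack fits in $O(\log 2K)=O(K)$ words. □

### 3.3 Proof of Correctness for SIEVE

The two numbered theorems of [2] also follow, although Theorem 1 uses neither.

The first says that a simple DAG has a state with at most $K/2$ predecessors and at most $K/2$ successors. The state numbered $\lceil K/2\rceil$ in topological order is such a state, since its predecessors have smaller numbers and its successors have larger ones.

The second says that SIEVE recovers the Viterbi path. A call of SIEVE has a window of times $[a,b]$, known end states, and a set $U$. If $a<b$, it does the following.

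1. It makes a restricted run on $U$, starting from its first state alone or, if $a=1$, from $\delta_1$ restricted to $U$.
2. It selects two states $p,q$, at consecutive times $m,m+1$, on the back-pointer chain of its last state.
3. It recurses on $[a,m]$, keeping at least the states that reach $p$ within $m-a$ steps in $U$.
4. It recurses on $[m+1,b]$, keeping at least the states reached from $q$ within $b-m-1$ steps in $U$.

The root call has $U=S$ and finds $x_T$ in the usual way. We take each call to inherit its outer end state from its parent, as the proof in [2] does. The pseudocode there passes only the newly found end state.

**Theorem 3.** *On any HMM, and for any rule for selecting the pair, this recursion recovers the Viterbi path.*

*Proof.* We show by induction that the known end states of each call are correct and that its set $U$ contains $x_a,\dots,x_b$. This holds at the root. If it holds for a call, then by Lemma 1 the back-pointer chain is $x_b,\dots,x_a$, so $(p,q)=(x_m,x_{m+1})$. The path itself shows that the left call keeps $x_a,\dots,x_m$ and the right call keeps $x_{m+1},\dots,x_b$. The two windows are nonempty and partition $[a,b]$. So the recursion ends at single times, whose states from left to right are $x_1,\dots,x_T$. □

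## 4 COMPARISON

We report no experiments. Table 2 compares our proof with the two earlier arguments that avoid a time overhead on general acyclic graphs.

| | SIEVE [2] | Allauzen and Mohri [1] | BISECT |
|---|---|---|---|
| Problem | Decoding | Edit distance | Decoding |
| Split point | Median pair, from reachability counts | Midpoint, from forward and backward passes | Midpoint, from a forward pass |
| Subproblem | Subgraph found by search | Subautomaton | Interval of integers |
| Control | Recursion | Recursion | One list of fewer than $K$ segments |

**Table 2: Ingredients of the proofs for acyclic graphs.**

The geometric series in Theorem 1 is the one in [1, 5], and bisection is a standard way to find the jumps of a sorted sequence. The simplification comes from treating decoding as such a search. We query one fixed path, so we never have to show that separately optimized pieces join into an optimal whole. We never construct a subgraph, because two known states already delimit the relevant range. We also need no separate accounting for a stack or for the $T$ recovered states, because the inequality that bounds the time bounds everything that is stored.

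Theorem 1 establishes the guarantees of [2] through a different algorithm. For SIEVE itself we reprove correctness and do not reanalyse the running time.

## 5 CONCLUSIONS

On an acyclic HMM, the Viterbi path can be recovered in $O(K)$ working space and in the asymptotic time of the standard algorithm, for both dense and sparse transition graphs. Two observations suffice: lowering the scores of competitors does not alter the winning path, and the active segments of a sorted path have ranges that share only endpoints. On graphs with cycles our bound retains a factor of $\log T$, and we do not determine whether that factor is necessary.
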